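\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cb}{\mathbf{c}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\mb}{\mathbf{m}}
\newcommand{\nb}{\mathbf{n}}
\newcommand{\rb}{\mathbf{r}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
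\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\bz}{\boldsymbol{\zeta}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{On the Exact Convergence Rate of AMSGrad\\ for Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For smooth nonconvex problems in $\RR^d$ with bounded stochastic gradients whose cumulative norm grows like $T^s$ in each coordinate, Zhou et al.\ proved that AMSGrad converges at the rate $O(\sqrt d/T^{3/4-s/2}+d/T)$. We improve this to $O(\sqrt d/T^{1-s})$, with no $d/T$ term and for all $\beta_1,\beta_2\in[0,1)$. Up to logarithms of the confidence level, the rate also holds with high probability. A lower bound for every constant step size shows that it is optimal. For $d\ge3$ we determine the tuned worst-case rate in all problem parameters and in the stabilizer $\epsilon$, up to factors that depend only on $\beta_1$ and $\beta_2$. We then remove the boundedness assumption. If the noise has a bounded $p$-th moment with $p\ge2$, the rate is $\Theta(T^{1/p-1/2})$ for fixed $\beta_1,\beta_2,\epsilon$. In particular, bounded variance alone gives no uniform convergence guarantee for AMSGrad under any constant step size.
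\end{abstract}

\section{Introduction}

AdaGrad \citep{duchi} and Adam \citep{kingma} divide each coordinate of the update by a statistic of the stochastic gradients observed in that coordinate. After showing that Adam can fail on convex problems, \citet{reddi} introduced AMSGrad, which replaces Adam's statistic by its running maximum:
\begin{align*}
\xb_{t+1}=\xb_t-\alpha\frac{\mb_t}{\sqrt{\hat\vb_t+\epsilon}},\qquad \hat\vb_t=\max(\hat\vb_{t-1},\vb_t).
\end{align*}
Here $\mb_t$ and $\vb_t$ are moving averages of the stochastic gradients $\gb_t$ and of their squares.

Nonconvex guarantees for AMSGrad were obtained by \citet{chen}, \citet{alacaoglu} and \citet{zhou}, all for bounded stochastic gradients. The last of these is the sharpest that we know. It assumes $\|\gb_t\|_\infty\le G_\infty$ and $\|\gb_{1:T,i}\|\le G_\infty T^s$, where $s\in[0,1/2]$ is small when the gradients are sparse. For $\beta_1<\sqrt{\beta_2}$, it bounds the average squared gradient norm by
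\begin{align}\label{eq:old}
O\bigg(\frac{\sqrt d}{T^{3/4-s/2}}+\frac dT\bigg),
\end{align}
with constants that blow up as $\epsilon\to0$.

This leaves open whether the exponent of $T$, the term $d/T$, the dependence on $\epsilon$ and the boundedness assumption are needed. The term $d/T$ is the price paid for the correlation between $\gb_t$ and $\hat\vb_t$. It prevents \eqref{eq:old} from being small once the model has more parameters than the run has iterations, however sparse the gradients are. In this paper we answer all four questions.

\subsection{Our Contributions}

\begin{itemize}
\item Under the assumptions of \citet{zhou}, and without the condition $\beta_1<\sqrt{\beta_2}$, we prove the rate
\begin{align*}
O\bigg(\frac{\sqrt d}{T^{1-s}}\bigg).
\end{align*}
We also prove a high probability version that needs no additional sub-Gaussian assumption.

\item We prove a matching lower bound, which holds even for the best iterate. Let $L$ be the smoothness constant, $\Delta$ the initial gap and $\nu=G_\infty T^{s-1/2}$. For $d\ge3$, the worst-case rate under the best constant step size is
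\begin{align}\label{eq:exact}
R^*=\min\bigg\{L\Delta,\ \ d\nu^2,\ \ \frac{G_\infty+\sqrt\epsilon}{\nu+\sqrt\epsilon}\cdot\frac{G_\infty\sqrt{dL\Delta}}{T^{1-s}}\bigg\},
\end{align}
up to factors that depend only on $\beta_1$ and $\beta_2$.

\item For unbounded gradients and noise with a bounded $p$-th moment, $p\ge2$, we prove the dimension-free rate $O(T^{1/p-1/2})$ and a matching lower bound. Thus, with $\beta_1,\beta_2,\epsilon$ fixed, AMSGrad has a vanishing worst-case bound exactly when $p>2$.
\end{itemize}

\noindent\textbf{Notations:} $\|\cdot\|$ is the Euclidean norm and $\|\ab\|_{\Hb}^2=\ab^\top\Hb\ab$. Products, quotients, roots and maxima of vectors are taken entrywise. We write $\gb_{1:T,i}=(g_{1,i},\dots,g_{T,i})$ and $a_+=\max\{a,0\}$. The expectation given the first $t$ samples is $\EE_t$. The letter $C$ denotes an absolute constant that may change from line to line.

\begin{table}[t]
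\centering\small
\caption{Rates of AMSGrad for the average squared gradient norm on smooth nonconvex problems. Only $T$ and $d$ are displayed, and $\tilde O$ hides logarithms of the confidence level. The first two rows are as reported by \citet{zhou}. Our lower bounds require $d\ge3$.}\label{tab:compare}
\medskip
\begin{tabular}{lllp{4.3cm}}
\toprule
& Rate & Type & Assumptions\\
\midrule
\citet{chen} & $O((\log T+d^2)/\sqrt T)$ & expectation & bounded gradient\\
\citet{alacaoglu} & $O(d\log T/\sqrt T)$ & expectation & bounded gradient\\
\citet{zhou} & $O(\sqrt d/T^{3/4-s/2}+d/T)$ & expectation & bounded gradient, growth\\
\citet{zhou} & $\tilde O(\sqrt d/T^{3/4-s/2}+d/T)$ & high probability & the same, sub-Gaussian noise\\
\midrule
This paper & $\Theta(\min\{1,\sqrt d/T^{1-s}\})$ & expectation & bounded gradient, growth\\
This paper & $\tilde O(\sqrt d/T^{1-s})$ & high probability & bounded gradient, growth\\
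This paper & $\Theta(T^{1/p-1/2})$ & expectation & $p$-th noise moment, $p\ge2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

Table~\ref{tab:compare} compares the results on AMSGrad. Below we discuss neighboring results and the origins of our tools.

\medskip\noindent\textbf{Adaptive gradient methods:}
\citet{defossez} analyzed AdaGrad and Adam with bounded gradients and only a logarithmic dependence on $\epsilon$. Boundedness was later removed for AdaGrad \citep{wanga} and for Adam with $\beta_2$ close to one \citep{wangb,hong}. \citet{rjiang} gave upper and lower bounds for AdaGrad under coordinatewise assumptions. \citet{zhu} gave high probability bounds for bounded preconditioners that do not depend on the current sample. These results do not cover AMSGrad with fixed $\beta_2$. The exponent $1-s$ has appeared for other algorithms, namely stagewise AdaGrad \citep{zchen} and optimistic AdaGrad for min-max problems \citep{mliu}.

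\medskip\noindent\textbf{Heavy tails and lower bounds:}
Under bounded variance SGD attains the rate $T^{-1/2}$ \citep{ghadimi}, which is optimal in high dimension \citep{arjevani}. \citet{jyang} showed that unbounded noise can make the scalar version of AMSGrad, with step sizes proportional to $t^{-1/2}$, converge at an arbitrarily slow polynomial rate. For $p\le2$, AdaGrad was studied by \citet{zliu} and \citet{wjiang}. \citet{jin} found the exact tuned rates of Adam with $\beta_2=1-1/T$, whose convergence threshold is $p=6/5$.

The work of \citet{jin} is the closest to our lower bounds. Their instances also drive the objective upward and spend the gained height on a slow descent, and they also use shocks of size $t^{1/p}$ with probability of order $1/t$. Their ascent is caused by asymmetric heavy-tailed noise. Ours uses bounded symmetric noise while the denominator is constant, and it runs simultaneously with the descent. It is a discrete form of transport by state-dependent diffusion \citep{buttiker,landauer}.

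\medskip\noindent\textbf{Time windows:}
Controlling noise through its partial sums over windows is classical in stochastic approximation \citep{kushner}. \citet{qiu} applied it to SGD with momentum. We develop a finite-time version for coordinatewise step sizes that depend on the noise. The additional step is to charge the error in each window to the descent made in the preceding one.

\section{Algorithms}

Fix $\alpha,\epsilon>0$, $\beta_1,\beta_2\in[0,1)$ and $\xb_1\in\RR^d$. Starting from $\mb_0=\vb_0=\hat\vb_0=0$, AMSGrad computes, for $t=1,\dots,T$,
\begin{align*}
\gb_t&=\nabla f(\xb_t;\xi_t), & \mb_t&=\beta_1\mb_{t-1}+(1-\beta_1)\gb_t, & \vb_t&=\beta_2\vb_{t-1}+(1-\beta_2)\gb_t^2,\\
\hat\vb_t&=\max(\hat\vb_{t-1},\vb_t), & \bb_t&=\sqrt{\hat\vb_t+\epsilon}, & \xb_{t+1}&=\xb_t-\alpha\,\mb_t/\bb_t .
\end{align*}
The corrected RMSProp is the case $\beta_1=0$. AdaGrad takes $\beta_1=0$ and $\hat\vb_t=\sum_{j\le t}\gb_j^2$. In all three methods, $\bb_t$ is nondecreasing in each coordinate.

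Throughout, $K=(1-\beta_2)^{-1/2}$. Since $\hat v_{t,i}\ge(1-\beta_2)g_{j,i}^2$ for all $j\le t$, AMSGrad satisfies
\begin{align}\label{eq:basic}
|m_{t,i}|\le\max_{j\le t}|g_{j,i}|\le Kb_{t,i},\qquad b_{t,i}\le\sqrt\epsilon+\max_{j\le t}|g_{j,i}|.
\end{align}

\section{Convergence Results in Expectation}

We minimize $f(\xb)=\EE_\xi f(\xb;\xi)$ using independent samples $\xi_t$, with $\EE_\xi\nabla f(\xb;\xi)=\nabla f(\xb)$. The performance measure is
\begin{align*}
\cG_T=\frac1T\sum_{t=1}^T\|\nabla f(\xb_t)\|^2 .
\end{align*}

\begin{assumption}[Smoothness]\label{as:smooth}
The gradient $\nabla f$ is $L$-Lipschitz and $f(\xb_1)-\inf f\le\Delta$, where $L,\Delta>0$.
\end{assumption}

\begin{assumption}[Bounded gradient and growth]\label{as:bounded}
For all $\xb$ and $\xi$, $\|\nabla f(\xb;\xi)\|_\infty\le G_\infty$. Along the run, $\|\gb_{1:T,i}\|\le G_\infty T^s$ for all $i$ almost surely, where $s\in[0,1/2]$.
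\end{assumption}

These are the hypotheses of the main theorem of \citet{zhou}. We abbreviate
\begin{align*}
B=G_\infty+\sqrt\epsilon,\qquad \nu=G_\infty T^{s-1/2}.
\end{align*}
Thus $B$ bounds the denominators, and $\nu$ bounds the root mean square of each gradient coordinate.

\begin{theorem}[AMSGrad]\label{thm:main}
Under Assumptions~\ref{as:smooth} and \ref{as:bounded}, for all $\alpha,\epsilon>0$ and $\beta_1,\beta_2\in[0,1)$, AMSGrad satisfies both
\begin{align}
\EE\cG_T&\le\frac{12B\Delta}{\alpha T}+\frac{CBL\alpha d\nu^2}{(1-\beta_1)\epsilon},\label{eq:A}\\
\EE\cG_T&\le\frac{2B\Delta}{\alpha T}+\frac{8Bd}{(1-\beta_1)^2(1-\beta_2)}\bigg(L\alpha+\frac{2G_\infty}{T}\bigg).\label{eq:B}
\end{align}
In particular, $\alpha=\Theta(d^{-1/2}T^{-s})$ gives $\EE\cG_T=O(\sqrt d/T^{1-s})$.
\end{theorem}

\begin{remark}
Up to factors depending on $\beta_1$ and $\beta_2$, the bound of \citet{zhou} is
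\begin{align*}
\frac{B\Delta}{\alpha T}+BL\alpha d\,\frac{\nu}{\sqrt\epsilon}+\frac{BG_\infty d}{T}\bigg(1+\frac{G_\infty}{\sqrt\epsilon}\bigg).
\end{align*}
Theorem~\ref{thm:main} implies it for every $\alpha$: use \eqref{eq:A} if $\nu\le\sqrt\epsilon$, and \eqref{eq:B} otherwise. The exponent $1-s$ alone could be obtained from their proof by bounding all denominators below by $\sqrt\epsilon$. That would leave the term $d/T$, which dominates as soon as $d>T^{2s}$, and removing it takes a different argument. For example, if $d=T$ and $s<1/2$, then \eqref{eq:old} does not tend to zero, while our rate is $T^{s-1/2}$.
\end{remark}

\begin{corollary}[RMSProp and AdaGrad]\label{cor:others}
Under the same assumptions, the corrected RMSProp satisfies \eqref{eq:A} and \eqref{eq:B} with $\beta_1=0$. AdaGrad satisfies \eqref{eq:A} with $\beta_1=0$ and with $B$ replaced by $G_\infty T^s+\sqrt\epsilon$. With $\epsilon=G_\infty^2T^{2s}$ and $\alpha=\sqrt{\Delta/(Ld)}$, AdaGrad therefore has $\EE\cG_T\le CG_\infty\sqrt{dL\Delta}/T^{1-s}$.
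\end{corollary}

We next allow both the gradient and the noise to be unbounded.

\begin{assumption}[Bounded moment]\label{as:moment}
For some $p\ge2$ and $\sigma>0$, $\EE_\xi\|\nabla f(\xb;\xi)-\nabla f(\xb)\|^p\le\sigma^p$ for all $\xb$.
\end{assumption}

\begin{theorem}[AMSGrad, unbounded gradients]\label{thm:moment}
Let Assumptions~\ref{as:smooth} and \ref{as:moment} hold, and let $\alpha\le(1-\beta_1)\sqrt\epsilon/(32L)$. Put $\Gamma=\Delta+\frac{L\alpha^2\sigma^2T}{(1-\beta_1)\epsilon}$. Then
\begin{align*}
\EE\cG_T\le\frac{C\Gamma}{\alpha T}\Big(\sqrt\epsilon+\sqrt{L\Gamma}+\sigma T^{1/p}\Big)+CL\Gamma\,T^{1-p/2}.
\end{align*}
In particular, $\alpha=(1-\beta_1)\sqrt\epsilon/(32L\sqrt T)$ gives $\EE\cG_T=O(T^{1/p-1/2})$, uniformly in $d$.
\end{theorem}

\section{Convergence Results with High Probability}

The inequality behind \eqref{eq:A} holds on every sample path, so it also describes a single run.

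\begin{theorem}[AMSGrad]\label{thm:hp}
Let Assumptions~\ref{as:smooth} and \ref{as:bounded} hold, let $\delta\in(0,1)$ and put $\ell=\log(3/\delta)$. For all $\alpha,\epsilon>0$ and $\beta_1,\beta_2\in[0,1)$, with probability at least $1-\delta$,
\begin{align*}
\cG_T\le\frac{12B\Delta}{\alpha T}+\frac{CBL\alpha dG_\infty^2}{(1-\beta_1)\epsilon}\cdot\frac{\ell(T^{2s}+\ell)}{T}.
\end{align*}
\end{theorem}

\begin{remark}
Tuning $\alpha$ gives the rate $O\big(\sqrt{d\ell}/T^{1-s}+\sqrt d\,\ell/T\big)$. The corresponding theorem of \citet{zhou} has the rate \eqref{eq:old} and restricts $\alpha$ in terms of a sub-Gaussian parameter of the noise.
\end{remark}

\section{Lower Bounds}

\begin{theorem}[Bounded gradients]\label{thm:lower}
For all $\beta_1,\beta_2\in[0,1)$ there is $c>0$ with the following property. Let $d\ge3$, $T\ge1$, $s\in[0,1/2]$ and $L,\Delta,G_\infty,\epsilon,\alpha>0$. There is a problem satisfying Assumptions~\ref{as:smooth} and \ref{as:bounded} on which, with probability at least $3/8$, AMSGrad has
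\begin{align*}
\min_{t\le T}\|\nabla f(\xb_t)\|^2\ge cR(\alpha),\qquad
R(\alpha)=\min\bigg\{L\Delta,\ d\nu^2,\ \frac{B\Delta}{\alpha T}+\frac{BL\alpha d\nu^2}{(\nu+\sqrt\epsilon)^2}\bigg\}.
\end{align*}
\end{theorem}

\begin{corollary}[Exact rate]\label{cor:exact}
Let $d\ge3$ and let $R^*$ be as in \eqref{eq:exact}. There are $c,c'>0$, depending only on $\beta_1$ and $\beta_2$, such that
\begin{align*}
cR^*\le\inf_{\alpha>0}\,\sup\,\EE\cG_T\le c'R^*.
\end{align*}
The supremum is over the problems that satisfy Assumptions~\ref{as:smooth} and \ref{as:bounded} when AMSGrad is run with step size $\alpha$.
\end{corollary}

\begin{remark}
The last entry of \eqref{eq:exact} is the usual SGD bound for noise variance $d\nu^2$, multiplied by $(G_\infty+\sqrt\epsilon)/(\nu+\sqrt\epsilon)$. When $s=1/2$ this factor is one, so the tuned rate does not depend on $\epsilon$. When $\sqrt\epsilon\le\nu$, the entry is of order $G_\infty\sqrt{dL\Delta/T}$ for every $s$. Sparsity therefore improves this entry only once $\nu$ falls below $\sqrt\epsilon$.
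\end{remark}

\begin{theorem}[Bounded moment]\label{thm:lowermoment}
Fix $p\ge2$, $L,\Delta,\sigma,\epsilon>0$ and $\beta_1,\beta_2\in[0,1)$. There is $c>0$ such that, for all $d\ge3$, $T\ge1$ and $\alpha>0$, some problem satisfying Assumptions~\ref{as:smooth} and \ref{as:moment} has
\begin{align*}
\min_{t\le T}\|\nabla f(\xb_t)\|^2\ge c\,T^{1/p-1/2}
\end{align*}
with probability at least $3/8$ under AMSGrad. For $p=2$ the right side is a positive constant.
\end{theorem}

\begin{remark}
These lower bounds concern AMSGrad with a constant step size, and the instances depend on $T$ and $\alpha$. The samples are i.i.d. The constant $L$ refers to the mean objective, as in the smoothness assumption and the proofs of \citet{zhou}. Their problem description also calls the sample functions $L$-smooth. Our sample functions may have larger smoothness constants, and we claim no lower bound for that smaller class.
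\end{remark}

\section{Proof Sketch of the Main Results}

This section states the lemmas and explains how they are used. Complete proofs are in the appendix. We write $\nabla_t=\nabla f(\xb_t)$ and $\bz_t=\gb_t-\nabla_t$. We often use $\|\nabla f(\xb)\|^2\le2L(f(\xb)-\inf f)$.

\medskip\noindent\textbf{Upper bounds.}
Split $\{1,\dots,T\}$ into consecutive windows $I_1,I_2,\dots$ of length $\tau$, where the last may be shorter. For a sequence $\ab=(\ab_t)_{t\le T}$ in $\RR^d$, define
\begin{align*}
W_{k,i}(\ab)=\max_{j\in I_k}\bigg|\sum_{t\in I_k,\,t\le j}a_{t,i}\bigg|,\qquad \cW(\ab)=\bigg(\sum_{k,i}W_{k,i}(\ab)^2\bigg)^{1/2}.
\end{align*}
Then $\cW$ is a norm. The first two lemmas are deterministic. In both, $\Hb_1,\dots,\Hb_T$ are arbitrary diagonal matrices with
\begin{align}\label{eq:mono}
\eta\Ib\succeq\Hb_1\succeq\dots\succeq\Hb_T\succeq0,
\end{align}
and $S=\sum_{t\le T}\|\nabla_t\|_{\Hb_t}^2$. The matrices may depend on the noise in any way, so no correlation term has to be estimated.

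\begin{lemma}\label{lem:window}
Let Assumption~\ref{as:smooth} and \eqref{eq:mono} hold, and let $\xb_{t+1}=\xb_t-\Hb_t(\nabla_t+\rb_t)$ for arbitrary vectors $\rb_t$. If $L\eta\tau\le1/16$, then
\begin{align*}
f(\xb_{T+1})-\inf f+\frac S2\le2\Delta+\frac{3\eta}{\tau}\cW(\rb)^2 .
\end{align*}
\end{lemma}

Momentum can be absorbed into $\rb_t$. Put $Q_t=\cW(\bz_1,\dots,\bz_t,0,\dots,0)^2$ and $Z_t=\sum_{j\le t}\|\bz_j\|^2$. Both are nondecreasing in $t$.

\begin{lemma}\label{lem:momentum}
Let Assumption~\ref{as:smooth} and \eqref{eq:mono} hold, and let $\xb_{t+1}=\xb_t-\Hb_t\mb_t$. Suppose $L\eta\le(1-\beta_1)/32$ and take $\tau=\lfloor1/(16L\eta)\rfloor$. Then
\begin{align*}
S\le4\cE\quad\text{and}\quad\max_{t\le T}f(\xb_t)-\inf f\le\cE,\qquad\text{where}\quad \cE=3\Delta+\frac{2592L\eta^2}{1-\beta_1}(Q_T+Z_T).
\end{align*}
\end{lemma}

The next lemma shows that $Q_T$ is comparable to $Z_T$, whatever the window length.

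\begin{lemma}\label{lem:doob}
There are vectors $\cb_j$, determined by $\bz_1,\dots,\bz_{j-1}$, such that $\|\cb_j\|^2\le16Q_{j-1}$ and, for all $t\le T$,
\begin{align*}
Q_t\le4Z_t+N_t,\qquad N_t=\sum_{j\le t}\la\cb_j,\bz_j\ra .
\end{align*}
If the noise is square integrable, then $N_t$ is a martingale and $\EE Q_T\le4\EE Z_T$.
\end{lemma}

We apply these lemmas with $\Hb_t=\alpha\operatorname{diag}(\bb_t)^{-1}$ and $\eta=\alpha/\sqrt\epsilon$. Passing from $S$ to $\cG_T$ costs the largest denominator. This is at most $B$ under Assumption~\ref{as:bounded}, and of order $\sigma T^{1/p}$ under Assumption~\ref{as:moment}.

\medskip\noindent\textbf{Lower bounds.}
The upper bound pays for the noise at the largest step size, but counts descent only at the smallest. To show that both losses can occur together, we use two coordinates. In the first, the denominator is small and the noise raises the objective at a linear rate. This is done with a sawtooth potential that rises on average. The noise is switched off on its downhill parts, so the iterate can cross them in one direction only. Put $\theta_0=(1-\beta_1)^2/(416K^2)$ and $C_0=11000$.

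\begin{lemma}\label{lem:ratchet}
Let $\mu>0$, $\eta=\alpha/\sqrt{\mu^2+\epsilon}$, $0<\theta\le\theta_0$ and $h=\mu\sqrt{\theta/104}$. There are functions $\phi:\RR\to[0,\infty)$ and $\chi:\RR\to\{0,1\}$ such that $\phi(0)=\phi'(0)=0$, $|\phi'|\le h$, $\phi'$ is $(\theta/\eta)$-Lipschitz, and the following holds. Run one-dimensional AMSGrad on $\phi$ from $x_1=0$, with noise
\begin{align}\label{eq:xnoise}
K\mu\,\xi_1\ \text{ at time }1,\qquad \tfrac\mu2\chi(x_t)\,\xi_t\ \text{ at times }t\ge2,
\end{align}
where the $\xi_t$ are independent uniform signs. With probability at least $3/4$,
\begin{align}\label{eq:climb}
\phi(x_t)\ge\frac{\eta h^2}{144}\Big(t-\frac{C_0}{\theta}\Big)_+\qquad\text{for all }t .
\end{align}
\end{lemma}

In the second coordinate, a large sample inflates the denominator and the iterate slides slowly down a slope $\gamma$. We flatten the function $\phi(x)-\gamma y$ below a fixed level to make it bounded below. The ascent in $x$ offsets the descent in $y$, so the flat region is not reached and the gradient norm stays at least $\gamma$.

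The noise just described depends on time. The last lemma converts it into an i.i.d.\ model by using one more coordinate as a clock.

\begin{lemma}\label{lem:realize}
Let $F:\RR^{d-1}\to\RR$ have an $L$-Lipschitz gradient, with $F(0)-\inf F\le\Delta/2$. Let $\xi$ take finitely many values, and let $\nb_t(\xb,\xi)\in\RR^{d-1}$ have a symmetric law for each $t\le T$ and $\xb$. Fix the parameters of AMSGrad and $\omega>0$. There are $C^1$ functions $f(\cdot\,;\xi)$ on $\RR^d$ with mean $f(\xb,w)=F(\xb)+f_0(w)$ such that:
\begin{enumerate}
\item[(i)] $f$ satisfies Assumption~\ref{as:smooth} with initial point $0$, and $|f_0'|\le\omega$;
\item[(ii)] along the run $(\xb_t,w_t)$ of AMSGrad from $0$, we have $\gb_t=(\nabla F(\xb_t)+\nb_t(\xb_t,\xi_t),\,f_0'(w_t))$;
\item[(iii)] for each $\ub\in\RR^d$ there is $(t,\xb)$ with $|\partial_if(\ub;\xi)-\partial_if(\ub)|\le|n_{t,i}(\xb,\xi)|+\omega$ for all $i$ and $\xi$, where $n_{t,d}=0$.
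\end{enumerate}
\end{lemma}

\section{Conclusion}

We determined the worst-case rate of AMSGrad with a tuned constant step size, both under the cumulative growth condition and under a moment condition on the noise. The upper bounds rest mainly on a pathwise inequality for nonincreasing diagonal step sizes. The lower bounds show that the running maximum costs the full ratio between the largest and the typical denominator. The sharp dependence on $\beta_1$ and $\beta_2$, the dimensions $d\le2$, and time-varying step sizes are not settled here.

\appendix

\section{Proof of the Main Theory}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:others}}

\textbf{Proof of \eqref{eq:A}.}
Unbiasedness gives $\EE_{t-1}\|\gb_t\|^2=\|\nabla_t\|^2+\EE_{t-1}\|\bz_t\|^2$. By the growth condition,
\begin{align}\label{eq:trivial}
T\,\EE\cG_T+\EE Z_T=\EE\sum_{t\le T}\|\gb_t\|^2\le d\nu^2T .
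\end{align}
Let $\eta=\alpha/\sqrt\epsilon$ and $\Hb_t=\alpha\operatorname{diag}(\bb_t)^{-1}$. Then \eqref{eq:mono} holds, and $\Hb_t\succeq(\alpha/B)\Ib$ by \eqref{eq:basic}.

If $L\eta\le(1-\beta_1)/32$, Lemma~\ref{lem:momentum} gives, on every sample path,
\begin{align}\label{eq:path}
\cG_T\le\frac{BS}{\alpha T}\le\frac{12B\Delta}{\alpha T}+\frac{CBL\alpha}{(1-\beta_1)\epsilon}\cdot\frac{Q_T+Z_T}{T}.
\end{align}
Lemma~\ref{lem:doob} and \eqref{eq:trivial} give $\EE(Q_T+Z_T)\le5d\nu^2T$, and \eqref{eq:A} follows.

If $L\eta>(1-\beta_1)/32$, then $B\ge\sqrt\epsilon$ implies
\begin{align}\label{eq:large}
\frac{32BL\alpha}{(1-\beta_1)\epsilon}\ge1 .
\end{align}
Since $\EE\cG_T\le d\nu^2$ by \eqref{eq:trivial}, the bound \eqref{eq:A} holds in this case too.

\medskip\noindent\textbf{Proof of \eqref{eq:B}.}
Put $\ub_t=\mb_t/\bb_t$, with $\ub_0=0$, and let $\Lambda=2K/(1-\beta_1)$. We use the auxiliary sequence of \citet{tyang} and \citet{zhou}:
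\begin{align*}
\zb_t=\xb_t-\frac{\alpha\beta_1}{1-\beta_1}\ub_{t-1},\qquad \zb_{t+1}=\zb_t-\alpha\wb_t,\qquad \wb_t=\frac{\ub_t-\beta_1\ub_{t-1}}{1-\beta_1}.
\end{align*}
By \eqref{eq:basic}, $\|\ub_t\|_\infty\le K$. Hence $\|\wb_t\|_\infty\le\Lambda$ and $\|\zb_t-\xb_t\|\le\alpha\Lambda\sqrt d/2$. Smoothness gives
\begin{align}\label{eq:zdescent}
f(\zb_{t+1})\le f(\zb_t)-\alpha\la\nabla_t,\wb_t\ra+L\alpha^2\Lambda^2d .
\end{align}
From $\bb_{t-1}\ub_t=\mb_t-(\bb_t-\bb_{t-1})\ub_t$ and $\bb_{t-1}\ub_{t-1}=\mb_{t-1}$ we obtain
\begin{align*}
\bb_{t-1}\wb_t=\gb_t-\frac{(\bb_t-\bb_{t-1})\ub_t}{1-\beta_1}.
\end{align*}
Fix $t$ and $i$, and write $a=\partial_if(\xb_t)$, $\bar w=\EE_{t-1}w_{t,i}$ and $\pi_{t,i}=\EE_{t-1}[b_{t,i}-b_{t-1,i}]\ge0$. The last identity yields $|b_{t-1,i}\bar w-a|\le\Lambda\pi_{t,i}/2$.

If $|a|\ge\Lambda\pi_{t,i}$, then $a\bar w\ge a^2/(2b_{t-1,i})\ge a^2/(2B)$. Otherwise $a\bar w\ge-\Lambda|a|\ge-\Lambda^2\pi_{t,i}$, and $a^2/(2B)\le|a|\le\Lambda^2\pi_{t,i}$ because $|a|\le B$ and $\Lambda\ge1$. In both cases
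\begin{align*}
a\bar w\ge\frac{a^2}{2B}-2\Lambda^2\pi_{t,i}.
\end{align*}
Moreover $\sum_t\EE\pi_{t,i}=\EE b_{T,i}-\sqrt\epsilon\le G_\infty$. Summing \eqref{eq:zdescent}, with $\zb_1=\xb_1$, and taking expectations gives
\begin{align*}
\frac{\alpha T}{2B}\EE\cG_T\le\Delta+L\alpha^2\Lambda^2dT+2\alpha\Lambda^2dG_\infty,
\end{align*}
which is \eqref{eq:B}.

\medskip\noindent\textbf{Proof of the corollary.}
The corrected RMSProp is a special case of AMSGrad. The proof of \eqref{eq:A} used only that $b_{t,i}$ is nondecreasing and lies in $[\sqrt\epsilon,B]$. For AdaGrad this holds with $G_\infty T^s+\sqrt\epsilon$ in place of $B$. \qed

\subsection{Proof of Theorem~\ref{thm:moment}}

Apply Lemma~\ref{lem:momentum} with $\eta=\alpha/\sqrt\epsilon$. It gives $\|\nabla_t\|^2\le2L\cE$ for $t\le T$. Let $M=\max_{t\le T}\|\bz_t\|$. Then $\EE M^p\le T\sigma^p$, so $\EE M^2\le\sigma^2T^{2/p}$. By \eqref{eq:basic}, every denominator is at most $\sqrt\epsilon+M+\sqrt{2L\cE}$. Therefore
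\begin{align}\label{eq:two}
\cG_T\le\min\Big\{2L\cE,\ \frac{4\cE}{\alpha T}\big(\sqrt\epsilon+M+\sqrt{2L\cE}\big)\Big\}.
\end{align}

Let $Y_t=\|\bz_t\|^2\,\mathbf 1\{\|\bz_t\|^2\le\sigma^2T\}$, $Z'=\sum_tY_t$ and $Z''=Z_T-Z'$. We have $\EE Y_t^2\le\sigma^4T$. Conditioning gives $\EE Y_jY_t\le\sigma^4$ for $j\ne t$. Together with Assumption~\ref{as:moment} and Lemma~\ref{lem:doob}, this yields
\begin{align*}
\EE(Z')^2\le2\sigma^4T^2,\qquad \EE Z''\le T\sigma^p(\sigma^2T)^{1-p/2}=\sigma^2T^{2-p/2},\qquad \EE N_T^2\le16\sigma^2T\,\EE Q_T\le64\sigma^4T^2 .
\end{align*}
Since $Q_T+Z_T\le(5Z'+|N_T|)+5Z''$, we can write $\cE\le\cE_1+\cE_2$ with nonnegative $\cE_1,\cE_2$ such that
\begin{align*}
\EE\cE_1^2\le C\Gamma^2,\qquad \EE\cE_2\le C\Gamma T^{1-p/2}.
\end{align*}
Use the first bound in \eqref{eq:two} when $\cE_2>\cE_1$, and the second otherwise. This gives
\begin{align*}
\cG_T\le4L\cE_2+\frac{8\cE_1}{\alpha T}\big(\sqrt\epsilon+M+2\sqrt{L\cE_1}\big).
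\end{align*}
The stated bound follows from $\EE[\cE_1M]\le C\Gamma\sigma T^{1/p}$ and $\EE\cE_1^{3/2}\le C\Gamma^{3/2}$. For the particular step size in the theorem, $\Gamma\le\Delta+\sigma^2/L$. Finally, $1-p/2\le1/p-1/2$ for $p\ge2$. \qed

\subsection{Proof of Theorem~\ref{thm:hp}}

Put $V=dG_\infty^2(T^{2s}+\ell)$ and $Y_t=\|\gb_t\|^2/(dG_\infty^2)\in[0,1]$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\sum_{j\le t}(\frac12\EE_{j-1}Y_j-Y_j)$ is a supermartingale. By Markov's inequality and the growth condition, with probability at least $1-e^{-\ell}$,
\begin{align}\label{eq:pred}
\sum_{t\le T}\EE_{t-1}\|\gb_t\|^2\le2V .
\end{align}
On this event $\cG_T\le2V/T$. By \eqref{eq:large} and $\ell>1$, this proves the theorem when $L\alpha/\sqrt\epsilon>(1-\beta_1)/32$.

In the other case we use \eqref{eq:path}. On the event \eqref{eq:pred},
\begin{align*}
U:=\sum_{t\le T}\big(\|\bz_t\|^2+\EE_{t-1}\|\bz_t\|^2\big)\le2\sum_{t\le T}\big(\|\gb_t\|^2+\EE_{t-1}\|\gb_t\|^2\big)\le u:=6V .
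\end{align*}
Let $X_j=\la\cb_j,\bz_j\ra$. The inequality $e^{x-x^2/2}\le1+x+x^2/2$ holds for all real $x$. Hence, as in \citet{bercu},
\begin{align*}
\exp\Big(\lambda N_t-\frac{\lambda^2}{2}\sum_{j\le t}\big(X_j^2+\EE_{j-1}X_j^2\big)\Big)
\end{align*}
is a supermartingale for every $\lambda$. Take $\lambda=0.9/(16u)$ and $q=40u\ell$.

Suppose that $U\le u$ and $Q_T>q$, and let $t$ be the first time at which $Q_t>q$. Lemma~\ref{lem:doob} gives $N_t>q-4u\ge0.9q$, and $\|\cb_j\|^2\le16q$ for $j\le t$. The exponent at time $t$ is then at least
\begin{align*}
0.9\lambda q-8\lambda^2qu=\frac{0.81q}{32u}\ge\ell .
\end{align*}
By Ville's maximal inequality, this has probability at most $e^{-\ell}$. So $Q_T+Z_T\le41u\ell$ with probability at least $1-2e^{-\ell}\ge1-\delta$. Substituting into \eqref{eq:path} finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

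\textbf{A two-dimensional block.}
Let $\Delta_0=\Delta/d$. Define $\Psi$ by $\Psi(0)=0$, $\Psi'=1$ on $[-\Delta_0/2,\infty)$, $\Psi'=0$ on $(-\infty,-3\Delta_0/2]$, and $\Psi'$ linear in between. Then $\inf\Psi=-\Delta_0$. For $\phi$ from Lemma~\ref{lem:ratchet} and $\gamma>0$, set
\begin{align*}
F_0(x,y)=\Psi\big(\phi(x)-\gamma y\big).
\end{align*}
We have $F_0(0,0)-\inf F_0\le\Delta_0$, $|\partial_xF_0|\le h$ and $|\partial_yF_0|\le\gamma$. The Lipschitz constant of $\nabla F_0$ is at most $(h^2+\gamma^2)/\Delta_0+\theta/\eta$. This is at most $L$ provided that
\begin{align}\label{eq:block}
h^2\le L\Delta_0/4,\qquad\gamma^2\le L\Delta_0/4,\qquad\theta\le L\eta/2 .
\end{align}

By the \emph{free run} we mean AMSGrad on $\phi(x)-\gamma y$, started at the origin and driven by the same samples. Its two coordinates evolve separately. Suppose that the free run satisfies
\begin{align}\label{eq:stay}
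\phi(x_t)-\gamma y_t\ge-\Delta_0/2\qquad\text{for all }t\le T .
\end{align}
Then, by induction on $t$, it coincides with the run on $F_0$, and $\|\nabla F_0(x_t,y_t)\|\ge\gamma$ for all $t\le T$.

\medskip\noindent\textbf{Parameters.}
Let $\gamma^2=c_*R(\alpha)/d$, where $c_*\le1/(16K^2)$ will be chosen small in terms of $\beta_1$ and $\beta_2$. In particular $\gamma^2\le c_*\min\{L\Delta_0,\nu^2\}$. For $\mu>0$ put
\begin{align*}
\eta=\frac{\alpha}{\sqrt{\mu^2+\epsilon}},\qquad\theta=\min\{L\eta/2,\theta_0\},\qquad h^2=\frac{\mu^2\theta}{104}.
\end{align*}
Take $\mu=\nu/(2K)$ if this gives $h^2\le L\Delta_0/4$. Otherwise, by continuity, take a smaller $\mu$ with $h^2=L\Delta_0/4$. Then \eqref{eq:block} holds, $\eta\ge\alpha/(\nu+\sqrt\epsilon)$, and
\begin{align}\label{eq:three}
h^2\in\Big\{\frac{L\Delta_0}{4},\ \frac{\theta_0\nu^2}{416K^2},\ \frac{L\eta\nu^2}{832K^2}\Big\}.
\end{align}

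\medskip\noindent\textbf{The instance.}
The noise in $x$ is \eqref{eq:xnoise}. The noise in $y$ is $\frac12G_\infty\xi_1'$ at time $1$ and zero afterwards, where $\xi_1'$ is another independent uniform sign. Let $F$ be the sum of $n=\lfloor(d-1)/2\rfloor\ge d/4$ copies of $F_0$ on disjoint pairs of coordinates of $\RR^{d-1}$. All copies use the same signs, so they follow the same trajectory. Since $n\Delta_0\le\Delta/2$, we may apply Lemma~\ref{lem:realize}, and we take $\omega=\nu/8$.

Every partial derivative of $f$ is at most $\nu/4\le G_\infty/4$ in absolute value, and every noise coordinate is at most $G_\infty/2+\omega$. Hence $\|\nabla f(\cdot\,;\xi)\|_\infty\le G_\infty$. Along the run, $|g_{t,i}|\le\nu$ in all coordinates other than the $y$'s. In a $y$ coordinate,
\begin{align*}
\sum_{t\le T}g_{t,i}^2\le\tfrac9{16}G_\infty^2+\tfrac1{16}\nu^2T\le G_\infty^2T^{2s}.
\end{align*}
So Assumptions~\ref{as:smooth} and \ref{as:bounded} hold.

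\medskip\noindent\textbf{The trajectory.}
With probability at least $3/8$, the free run satisfies \eqref{eq:climb} and $\xi_1'=1$. We prove \eqref{eq:stay} on this event. The first stochastic gradient in $y$ is $G'=G_\infty/2-\gamma\ge G_\infty/4\ge K\gamma$, and all later ones equal $-\gamma$. Thus $\hat v_t=(G'/K)^2$ for all $t$, and the step size in $y$ is a constant $\eta'$ with
\begin{align*}
\eta'\le6K\alpha/B\le6K\eta .
\end{align*}
The first momentum in $y$ is $(1-\beta_1)G'$, and all later ones are at least $-\gamma$. Hence
\begin{align}\label{eq:slide}
y_t\le\eta'\big(\gamma t-(1-\beta_1)G_\infty/4\big)\qquad(t\ge2).
\end{align}
At $t=1$, \eqref{eq:stay} is trivial. By the definition of $R(\alpha)$, one of the following cases occurs.

\emph{Case 1: $\gamma^2\le2c_*B\Delta_0/(\alpha T)$.} Then $\gamma y_t\le\gamma^2\eta'T\le12c_*K\Delta_0\le\Delta_0/2$ for small $c_*$. Since $\phi\ge0$, \eqref{eq:stay} holds.

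\emph{Case 2: $\gamma^2\le2c_*BL\alpha\nu^2/(\nu+\sqrt\epsilon)^2$.} Then $\gamma^2\eta'\le12c_*KL\eta^2\nu^2$. We also have $\gamma^2\eta'\le6c_*K\eta\min\{L\Delta_0,\nu^2\}$. For small $c_*$ it follows that $\gamma^2\eta'\le\eta h^2/144$ for each of the three values in \eqref{eq:three}. With $t_0=C_0/\theta$, the bounds \eqref{eq:climb} and \eqref{eq:slide} give
\begin{align*}
\phi(x_t)-\gamma y_t\ge-\gamma\eta'\big(\gamma t_0-(1-\beta_1)G_\infty/4\big).
\end{align*}
If $\theta=\theta_0$, then $\gamma t_0\le\sqrt{c_*}\,G_\infty C_0/\theta_0$, and the right side is nonnegative for small $c_*$. If $\theta=L\eta/2$, the right side is at least $-\gamma^2\eta't_0\ge-12c_*KC_0\Delta_0\ge-\Delta_0/2$ for small $c_*$.

So \eqref{eq:stay} holds, and $\min_{t\le T}\|\nabla f(\xb_t)\|^2\ge n\gamma^2\ge c_*R(\alpha)/4$. \qed

\subsection{Proof of Corollary~\ref{cor:exact}}

Let $R_3=\frac{B\nu}{\nu+\sqrt\epsilon}\sqrt{dL\Delta/T}$ be the last entry of \eqref{eq:exact}. By the AM--GM inequality, the last entry of $R(\alpha)$ is at least $2R_3$. So $R(\alpha)\ge R^*$, and Theorem~\ref{thm:lower} gives the lower bound.

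For the upper bound we show that each entry of \eqref{eq:exact} is attained, up to a constant, by some $\alpha$. By \eqref{eq:trivial}, every $\alpha$ gives $\EE\cG_T\le d\nu^2$. By \eqref{eq:basic}, $\|\nabla_t\|\le\sqrt{2L\Delta}+L\alpha K\sqrt d\,T$, so a small enough $\alpha$ gives $\cG_T\le4L\Delta$. For $R_3$ there are three cases.
\begin{itemize}
\item If $\nu\le\sqrt\epsilon$, use \eqref{eq:A} with $\alpha=\sqrt{\epsilon\Delta/(Ld\nu^2T)}$. The bound is of order $\frac{B\nu}{\sqrt\epsilon}\sqrt{dL\Delta/T}\le2R_3$.
\item If $\nu>\sqrt\epsilon$ and $dG_\infty^2/T\le L\Delta$, use \eqref{eq:B} with $\alpha=\sqrt{\Delta/(LdT)}$. The bound is of order $B\sqrt{dL\Delta/T}\le2R_3$.
\item If $\nu>\sqrt\epsilon$ and $dG_\infty^2/T>L\Delta$, then $L\Delta\le B\sqrt{dL\Delta/T}\le2R_3$, and a small $\alpha$ suffices. \qed
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:lowermoment}}

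Unused coordinates can be added, so let $d=3$ and $\Delta_0=\Delta/3$. In this proof, constants may depend on the fixed parameters but not on $T$ or $\alpha$. Take
\begin{align*}
\mu=\min\{\sigma/(4K),\sqrt{L\Delta_0}\},\qquad\eta=\alpha/\sqrt{\mu^2+\epsilon},\qquad\theta=L\eta/2,\qquad h^2=\mu^2\theta/104 .
\end{align*}
Then $\eta h^2/144=c_1\alpha^2$ for a constant $c_1>0$, and $\eta h^2/\theta$ is proportional to $\alpha$. So there is a constant $\alpha_0>0$ such that, for $\alpha\le\alpha_0$, we have $\theta\le\theta_0$ and \eqref{eq:climb} implies
\begin{align}\label{eq:climb2}
\phi(x_t)\ge c_1\alpha^2t-\Delta_0/4\qquad\text{for all }t .
\end{align}

\medskip\noindent\textbf{Large step sizes.}
If $\alpha>\alpha_0$, apply Theorem~\ref{thm:lower} with $s=1/2$ and $G_\infty=\sigma/4$. The noise has norm at most $2\sqrt3G_\infty\le\sigma$, and $R(\alpha)$ is at least a positive constant. This suffices because $T^{1/p-1/2}\le1$.

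\medskip\noindent\textbf{Small step sizes.}
If $\alpha\le\alpha_0$, use one block $F_0$ from Appendix~\ref{app:lower} with $\gamma^2=cT^{1/p-1/2}$. For small $c$, \eqref{eq:block} holds and $\gamma\le\sigma/8$. The noise in $x$ is \eqref{eq:xnoise}. The noise in $y$ at time $t$ is independent of everything else. It equals $\pm\sigma t^{1/p}/4$ with probability $1/(2t)$ each, and zero otherwise. This is the shock schedule also used by \citet{jin}. It can be generated by a finite-valued $\xi$ that contains one Bernoulli variable for each $t\le T$. Each of the two noise coordinates has $L^p$ norm at most $\sigma/4$. So Lemma~\ref{lem:realize}, with $\omega=\sigma/4$, gives a problem satisfying Assumptions~\ref{as:smooth} and \ref{as:moment}.

Let $g_t,m_t,b_t$ refer to the $y$ coordinate of the free run, and let $J_t$ be the last shock time up to $t$. For $j\le t$, the probability that $J_t=j$ is $\frac1j\prod_{l=j+1}^t(1-\frac1l)=\frac1t$. By \eqref{eq:basic}, $b_t\ge\sigma J_t^{1/p}/(8K)$, and so $\EE[1/b_t]\le16Kt^{-1/p}/\sigma$. At a shock $|g_t|/b_t\le K$, and at other times $|g_t|=\gamma$. Hence
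\begin{align*}
\EE\frac{|g_t|}{b_t}\le\frac Kt+\frac{16K\gamma}{\sigma t^{1/p}} .
\end{align*}
Since $b_t$ is nondecreasing, $|m_t|/b_t\le\beta_1|m_{t-1}|/b_{t-1}+(1-\beta_1)|g_t|/b_t$. Summing gives $|y_t|\le\alpha\sum_{j<t}|g_j|/b_j$.

Put $A_t=c_1\alpha^2t+\Delta_0/4$. This sequence is increasing, $A_t\ge\alpha\sqrt{c_1\Delta_0t}$, and
\begin{align*}
\sum_{j\ge1}\frac{\alpha}{A_j\sqrt j}\le\int_0^\infty\frac{\alpha\,du}{\sqrt u\,(c_1\alpha^2u+\Delta_0/4)}=\frac{2\pi}{\sqrt{c_1\Delta_0}} .
\end{align*}
Using $j^{-1/p}\le T^{1/2-1/p}j^{-1/2}$ for $j\le T$, we obtain
\begin{align*}
\EE\max_{t\le T}\frac{\gamma|y_t|}{A_t}\le\sum_{j\le T}\frac{\gamma\alpha}{A_j}\,\EE\frac{|g_j|}{b_j}\le\frac{K}{\sqrt{c_1\Delta_0}}\Big(3\sqrt c+\frac{32\pi c}{\sigma}\Big)\le\frac14
\end{align*}
for small $c$. By Markov's inequality and Lemma~\ref{lem:ratchet}, with probability at least $1/2$ we have both \eqref{eq:climb2} and $\gamma|y_t|\le A_t$ for all $t\le T$. These imply \eqref{eq:stay}, and hence $\min_{t\le T}\|\nabla f(\xb_t)\|^2\ge\gamma^2$. \qed

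\section{Proof of Technical Lemmas}

\subsection{Proof of Lemma~\ref{lem:window}}

Let $\vartheta=L\eta\tau\le1/16$. Let $\yb_k$ and $\Ab_k$ be the values of $\xb_t$ and $\Hb_t$ at the first index of $I_k$. After the last window, put $\yb_{k+1}=\xb_{T+1}$. Define
\begin{align*}
\ab_k=\nabla f(\yb_k),\quad S_k=\sum_{t\in I_k}\|\nabla_t\|_{\Hb_t}^2,\quad \rho_k=\frac\eta\tau\sum_iW_{k,i}(\rb)^2,\quad D_k=\max_{t\in I_k}\|\xb_{t+1}-\yb_k\|.
\end{align*}
Each diagonal entry of $\Hb_t$ is nonnegative and nonincreasing in $t$. Summation by parts therefore gives, for $j\in I_k$,
\begin{align}\label{eq:abel}
\bigg|\sum_{t\in I_k,\,t\le j}(\Hb_t\rb_t)_i\bigg|\le(\Ab_k)_{ii}\,W_{k,i}(\rb).
\end{align}
By Cauchy--Schwarz, $\sum_{t\in I_k}\|\Hb_t\nabla_t\|\le\sqrt{\eta\tau S_k}$. Consequently
\begin{align}\label{eq:disp}
D_k\le\sqrt{\eta\tau}\big(\sqrt{S_k}+\sqrt{\rho_k}\big),\qquad LD_k^2\le2\vartheta(S_k+\rho_k).
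\end{align}
Smoothness, applied across the whole window, gives
\begin{align*}
f(\yb_{k+1})-f(\yb_k)\le\underbrace{-\sum_{t\in I_k}\la\ab_k,\Hb_t\nabla_t\ra}_{J_1}\ \underbrace{-\sum_{t\in I_k}\la\ab_k,\Hb_t\rb_t\ra}_{J_2}+\vartheta(S_k+\rho_k).
\end{align*}

\noindent\textbf{Bounding $J_1$:} For $t\in I_k$ we have $\|\nabla_t-\ab_k\|\le LD_k$. By \eqref{eq:disp},
\begin{align*}
J_1\le-S_k+LD_k\sqrt{\eta\tau S_k}\le-S_k+2\vartheta(S_k+\rho_k).
\end{align*}

\noindent\textbf{Bounding $J_2$:} By \eqref{eq:abel}, Cauchy--Schwarz and $\Ab_k\preceq\eta\Ib$,
\begin{align*}
J_2\le\|\ab_k\|_{\Ab_k}\sqrt{\tau\rho_k}\le\frac\tau8\|\ab_k\|_{\Ab_k}^2+2\rho_k .
\end{align*}
For $k=1$ we have $\tau\|\ab_1\|_{\Ab_1}^2\le2\vartheta\Delta$. For $k\ge2$ we use the preceding window. If $t\in I_{k-1}$, then $\Ab_k\preceq\Hb_t$ and $\|\xb_t-\yb_k\|\le2D_{k-1}$, so $\|\ab_k\|_{\Ab_k}^2\le2\|\nabla_t\|_{\Hb_t}^2+8\eta L^2D_{k-1}^2$. Summing over the $\tau$ indices of $I_{k-1}$ and using \eqref{eq:disp} gives
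\begin{align*}
\tau\|\ab_k\|_{\Ab_k}^2\le2S_{k-1}+16\vartheta^2(S_{k-1}+\rho_{k-1}).
\end{align*}

Now sum over $k$, and write $\rho=\sum_k\rho_k=\eta\cW(\rb)^2/\tau$:
\begin{align*}
f(\xb_{T+1})-f(\xb_1)\le-\frac34S+(3\vartheta+2\vartheta^2)(S+\rho)+2\rho+\frac{\vartheta\Delta}4 .
\end{align*}
Since $3\vartheta+2\vartheta^2\le1/4$, the lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem:momentum}}

We need three properties of $\cW$. The triangle inequality gives $\cW(\ab)\le\sum_t\|\ab_t\|$. Cauchy--Schwarz gives $\cW(\ab)^2\le\tau\sum_t\|\ab_t\|^2$. Finally, delaying a sequence by $j$ steps, with zeros inserted at the start, multiplies $\cW$ by at most $3$. Indeed, let $q=\lfloor j/\tau\rfloor$. A prefix of $I_k-j$ consists of an interval in $I_{k-q-1}$ and a prefix of $I_{k-q}$, where windows of nonpositive index contain zeros. Its sum in coordinate $i$ is at most $2W_{k-q-1,i}+W_{k-q,i}$ in absolute value, and Minkowski's inequality gives the claim.

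Let $\rb_t=\mb_t-\nabla_t$. Unrolling the momentum recursion gives
\begin{align*}
\rb_t=(1-\beta_1)\sum_{j=0}^{t-1}\beta_1^j\bz_{t-j}-\beta_1^t\nabla_1-\sum_{j=2}^t\beta_1^{t-j+1}(\nabla_j-\nabla_{j-1}).
\end{align*}
The three properties and Young's convolution inequality yield
\begin{align*}
\cW(\rb)\le3\sqrt{Q_T}+\frac{\sqrt{2L\Delta}}{1-\beta_1}+\frac{\sqrt\tau}{1-\beta_1}\bigg(\sum_{j=2}^T\|\nabla_j-\nabla_{j-1}\|^2\bigg)^{1/2}.
\end{align*}
By convexity and \eqref{eq:mono}, $\|\mb_t\|_{\Hb_t}^2\le(1-\beta_1)\sum_{j\le t}\beta_1^{t-j}\|\gb_j\|_{\Hb_j}^2$. Therefore
\begin{align*}
\sum_{j=2}^T\|\nabla_j-\nabla_{j-1}\|^2\le L^2\eta\sum_{t\le T}\|\mb_t\|_{\Hb_t}^2\le L^2\eta\sum_{t\le T}\|\gb_t\|_{\Hb_t}^2\le2L^2\eta(S+\eta Z_T).
\end{align*}
Put $\lambda=L\eta/(1-\beta_1)\le1/32$. Since $\tau\ge1/(32L\eta)$, we get
\begin{align*}
\frac{3\eta}\tau\cW(\rb)^2&\le2592L\eta^2Q_T+576\lambda^2\Delta+18\lambda^2(S+\eta Z_T)\\
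&\le2592L\eta^2Q_T+\Delta+\frac S4+\frac{L\eta^2}{1-\beta_1}Z_T .
\end{align*}
Lemma~\ref{lem:window} now gives $f(\xb_{T+1})-\inf f+S/4\le\cE$. The same argument applies to every shorter horizon. Since $Q_t$ and $Z_t$ are nondecreasing, this also bounds $f(\xb_t)-\inf f$ for all $t\le T$. \qed

\subsection{Proof of Lemma~\ref{lem:doob}}

We use the pathwise form of Doob's inequality \citep{acciaio} and include its short derivation. Fix a coordinate and a window. Let $\zeta_1,\dots,\zeta_n$ be the noise entries observed there up to time $t$, and let $P_j$ be their partial sums, with $P_0=0$. Put $a_j=|P_j|$ and $\bar a_j=\max_{l\le j}a_l$. Whenever $\bar a_j>\bar a_{j-1}$ we have $a_j=\bar a_j$. Summation by parts thus gives
\begin{align*}
\sum_{j\le n}\bar a_{j-1}(a_j-a_{j-1})=\bar a_na_n-\sum_{j\le n}\bar a_j(\bar a_j-\bar a_{j-1})\le\bar a_na_n-\frac{\bar a_n^2}2\le a_n^2-\frac{\bar a_n^2}4 .
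\end{align*}
Also $a_j-a_{j-1}\ge\operatorname{sgn}(P_{j-1})\zeta_j$ and $a_n^2=\sum_j\zeta_j^2+2\sum_jP_{j-1}\zeta_j$. It follows that
\begin{align*}
\bar a_n^2\le4\sum_{j\le n}\zeta_j^2+\sum_{j\le n}c_j\zeta_j,\qquad c_j=\operatorname{sgn}(P_{j-1})(8a_{j-1}-4\bar a_{j-1}).
\end{align*}
Here $|c_j|\le4\bar a_{j-1}$. Summing over coordinates and windows gives the stated inequalities. If the noise is square integrable, so is $\cb_j$, and $\EE_{j-1}\la\cb_j,\bz_j\ra=0$. \qed

\subsection{Proof of Lemma~\ref{lem:ratchet}}

\textbf{The potential.}
Let $P$ be the even function with $P(0)=0$ whose derivative is $12$-periodic on $[0,\infty)$ and interpolates linearly between
\begin{align*}
(0,0),\ (1,1),\ (6,1),\ (8,-1),\ (11,-1),\ (12,0).
\end{align*}
Then $|P'|\le1$ and $P'$ is $1$-Lipschitz. Since $P(12)=2$, the function $P(u)-u/6$ is periodic on $[0,\infty)$, and its minimum is $-1/72$. Together with $P\ge0$ on $[-1,1]$, this gives $P(u)\ge(|u|-1)_+/6$.

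Let $\mathcal V$ be the set of $u$ with $|u|\in[12k+8,12k+11]$ for some integer $k\ge0$. Set
\begin{align*}
r=\eta h/\theta,\qquad\phi(x)=hrP(x/r),\qquad\chi(x)=\mathbf 1\{x/r\notin\mathcal V\}.
\end{align*}
The stated analytic properties of $\phi$ are immediate.

\medskip\noindent\textbf{The dynamics.}
We have $v_1=\mu^2$, and $|g_t|\le h+\mu/2\le\mu$ for $t\ge2$. So $\hat v_t=\mu^2$ for all $t$, and $x_{t+1}=x_t-\eta m_t$. Define
\begin{align*}
X_t=\frac{x_t}r,\qquad U_t=X_t-\frac{\beta_1}{1-\beta_1}\cdot\frac{\eta m_{t-1}}r,\qquad\varsigma=\frac{\eta\mu}r=\sqrt{104\theta}\le\frac{1-\beta_1}{2K}.
\end{align*}
Since $|m_t|\le K\mu$, we have $|U_t-X_t|\le1/2$. For $t\ge2$,
\begin{align*}
U_{t+1}-U_t=-\frac{\eta g_t}r=-\theta P'(X_t)-\frac\varsigma2\chi(x_t)\xi_t,\qquad|U_{t+1}-U_t|\le\varsigma\le\frac12 .
\end{align*}
So the segment between $U_t$ and $U_{t+1}$ lies within distance $1$ of $X_t$.

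\medskip\noindent\textbf{A Lyapunov function.}
Let $\psi$ be the even $C^1$ function with $\psi(0)=\psi'(0)=0$ that is defined on $[0,\infty)$ as follows. On each interval $[12k+9,12k+10]$, the derivative $\psi'$ decreases linearly to the value $1$. Elsewhere $\psi''=1$. Then $|\psi'|\le12$, $0\le\psi(u)\le12|u|$, and $\psi'\ge1$ on $[1,\infty)$. We claim that
\begin{align}\label{eq:drift}
\EE_{t-1}\psi(U_{t+1})-\psi(U_t)\ge\theta\qquad(t\ge2).
\end{align}
If $X_t\in\mathcal V$, there is no noise and $U_t$ moves away from the origin by $\theta$. It does so in a region where $|\psi'|\ge1$, which gives \eqref{eq:drift}. If $X_t\notin\mathcal V$, then $\psi''=1$ on the whole segment. The left side of \eqref{eq:drift} is then at least $-12\theta+\varsigma^2/8=\theta$.

Given the past, $\psi(U_{t+1})$ takes two equally likely values that differ by at most $12\varsigma$. Let $\lambda=1/3744$, so that $18\lambda^2\varsigma^2=\lambda\theta/2$. By \eqref{eq:drift} and $\cosh u\le e^{u^2/2}$, the process
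\begin{align*}
\exp\Big(-\lambda\big[\psi(U_t)-\theta(t-2)/2\big]\Big),\qquad t\ge2,
\end{align*}
is a supermartingale with initial value at most $1$. By Ville's inequality, with probability at least $3/4$ it never exceeds $4$. On this event $\psi(U_t)\ge\theta(t-2)/2-3744\log4$ for all $t\ge2$. Since $|X_t|\ge\psi(U_t)/12-1/2$,
\begin{align*}
P(X_t)\ge\frac{(\psi(U_t)-18)_+}{72}\ge\frac{(\theta t-C_0)_+}{144}.
\end{align*}
Multiplying by $hr=\eta h^2/\theta$ gives \eqref{eq:climb}. The case $t=1$ is trivial. \qed

\subsection{Proof of Lemma~\ref{lem:realize}}

Take $f_0(w)=-a\arctan w$ with $a=\min\{\omega,L,\Delta/\pi\}$. Then (i) holds. Consider AMSGrad driven by the stochastic gradients in (ii). The last coordinate has no noise and $f_0'<0$, so $w_1<w_2<\dots<w_T$ is a deterministic sequence.

Let $\mathcal X$ be the finite set of points that this process can visit up to time $T$. Each $\ub_0=(\xb,w_t)\in\mathcal X$ determines $t$, so we may define $\nb(\ub_0,\xi)=(\nb_t(\xb,\xi),0)$. Choose smooth functions $\kappa_{\ub_0}:\RR^d\to[0,1]$ with disjoint compact supports and $\kappa_{\ub_0}(\ub_0)=1$. For $\varrho>0$, set
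\begin{align*}
f(\ub;\xi)=f(\ub)+\sum_{\ub_0\in\mathcal X}\varrho\,\kappa_{\ub_0}(\ub)\sin\frac{\la\nb(\ub_0,\xi),\ub-\ub_0\ra}{\varrho}.
\end{align*}
By symmetry of the noise, $\EE_\xi f(\ub;\xi)=f(\ub)$. As $\xi$ takes finitely many values, the stochastic gradients are unbiased. At $\ub_0\in\mathcal X$ we have $\nabla f(\ub_0;\xi)=\nabla f(\ub_0)+\nb(\ub_0,\xi)$, which gives (ii) by induction on $t$.

On the support of $\kappa_{\ub_0}$, the noise is $\nb(\ub_0,\xi)$ times a scalar in $[-1,1]$, plus a vector of norm at most $\varrho\sup\|\nabla\kappa_{\ub_0}\|$. Outside the supports it is zero. A small enough $\varrho$ gives (iii). \qed

\end{document}
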